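\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{metod}[1]{\par\medskip\noindent\textsc{#1.}\itshape}{\par\medskip}
\newcommand\ga{\alpha}
\newcommand\gk{\kappa}
\newcommand\gl{\lambda}
\newcommand\eps{\varepsilon}

\title{A characterization of Meek's version of STV}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider election methods that fill a given number of seats from ordered
ballots, with real vote weights and with ties defined by continuity. A candidate
is safe (hopeless) if the first preferences alone guarantee election (defeat).
Assume that whenever a single candidate has the fewest first preferences, either
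this candidate is hopeless or those with the most are safe. We prove that exactly
one such method is unaffected both by the withdrawal of a hopeless candidate and
by a representative part of the voters omitting candidates that are, and remain,
safe. It is Meek's version of the single transferable vote. No quota, transfer
rule or proportionality is assumed. Two further results concern methods that,
like Phragm\'en's ordered method, have no eliminations.
\end{abstract}

\maketitle

\section{Introduction}

The single transferable vote (STV) is the best known proportional election method
for ordered ballots. It has many versions, each defined by instructions for a
count. We show that one of them, due to Meek \cite{Meek}, is determined for every
number of seats by conditions that refer only to who is elected.

The main conditions concern two well-known tactics. A voter may put first a
candidate who is sure to lose, or omit a candidate who is sure to win. We require
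that the first tactic has no effect, and that the second has no effect when it is
used at the same rate by voters of all opinions. We also assume that the first
preferences settle the fate of either the strongest candidates or the weakest
one, unless there is a tie for the last place, and that ties are treated by
continuity.

These conditions imply all details of Meek's method (Theorem~\ref{Tmain}). The
quota has to be Droop's, and it has to be recalculated when ballots are
exhausted. An elected candidate has to keep the same fraction of everything
received, also after being elected. In particular, proportional representation
is a consequence of the conditions.

\subsection{Background}

Our starting point is Janson's study \cite{Janson} of the methods of Phragm\'en
and Thiele. He shows that Phragm\'en's ordered method is a form of STV, with
inclusive Gregory transfers, a variable quota and no eliminations
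\cite[Theorem 17.1]{Janson}. He also presents an example, going back to a Swedish
commission of 1913, where a party wins an extra seat under Thiele's ordered
method by letting some of its voters omit its first name
\cite[Example 13.14]{Janson}. Phragm\'en's method resists the tactic in that
example, but it is not indifferent to it in general (Example~\ref{Ethin}). This
suggests the question of which methods are.

The two tactics above were described by Woodall \cite{WoodallC} and Hylland
\cite{Hylland}. Schulze \cite{Schulze} calls them \emph{Woodall free riding} and
\emph{Hylland free riding}, and it is well known that Meek's method is designed
to prevent the first. Meek \cite{Meek} based his method on two principles: an
eliminated candidate is treated as never having stood, and an elected candidate
keeps a fixed proportion of every vote received. These are the closest
predecessors of our conditions, but they prescribe how to count, and they
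presuppose a quota and transfers. The second principle was disputed by Warren
\cite{Warren}; see \cite{HillWarren}. The equations of the method were analysed
by Hill, Wichmann and Woodall \cite{HWW}.

The axiomatic results on STV that we know concern repeated elimination of the
candidate with fewest first preferences, where no surplus is transferred.
Freeman, Brill and Conitzer \cite{FBC} single out this rule among scoring runoff
rules by independence of clones, and Lederer \cite{Lederer} characterizes it as a
rule for aggregating rankings. For several seats, Aziz and Lee \cite{AzizLee}
describe the set of all outcomes that are proportional for solid coalitions. We
know of no earlier characterization, in terms of outcomes, of a version of STV
with surplus transfers.

\subsection{Contents of the paper}

Section~\ref{Snot} gives notation, and Section~\ref{Sprinc} states the conditions
and the main theorem. Meek's method is treated in Section~\ref{Smeek}, and the
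theorem is proved in Sections \ref{Sif} and \ref{Sonly}.

Section~\ref{Snoelim} concerns methods without eliminations. We characterize the
analogue of Phragm\'en's method that uses Meek's transfers. We also show that,
with a fixed quota, ballots must have transfer values if the method is monotone,
proportional and independent of later preferences. Section~\ref{Sex} has
examples, and Section~\ref{Sconc} some conclusions.

\section{Assumptions and notation}\label{Snot}

The number of seats $s\ge1$ is fixed. The set $C$ of candidates is any finite set
with $|C|\ge s$. A \emph{ballot} $\ga$ is a non-empty list of distinct names from
$C$. Blank ballots are discarded whenever they arise. We write $[c]$ for the
ballot with the single name $c$.

An \emph{election} is a vector $v=(v_\ga)$ of non-negative real numbers, where
$v_\ga$ is the number of ballots $\ga$; cf.\ \cite[Remark 2.2]{Janson}. It is
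\emph{positive} if every $v_\ga>0$. An \emph{election method} $F$ assigns to each
election a non-empty family $F(v)$ of \emph{outcomes}, each a set of $s$
candidates. Several outcomes signify a tie.

\subsection{First preferences}

Let $f_c(v)$ be the number of ballots that begin with $c$, let
$f(v)=(f_c(v))_{c\in C}$, and let
\[
V(v):=\sum_{c\in C}f_c(v),\qquad q(v):=\frac{V(v)}{s+1}.
\]
Thus $q$ is the Droop quota. We omit $v$ when it is clear. The \emph{leaders} are
the candidates with the largest $f_c$. If a single candidate has the smallest
$f_c$, this candidate is the \emph{trailer}. Otherwise there is no trailer.

Given a method $F$, a candidate is \emph{safe} in $v$ if the candidate belongs to
every outcome of every election $u$ on $C$ with $f(u)=f(v)$. The candidate is
\emph{hopeless} in $v$ if he or she belongs to no outcome of any such election.
Both properties depend on $v$ only through $f(v)$.

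\subsection{Deletion and thinning}

We write $v-D$ for the election on $C\setminus D$ obtained by deleting the names
in $D$ from all ballots, and $v-c:=v-\{c\}$. Deletion is given by a surjective
linear map, and it takes positive elections to positive elections. Hence it is an
open map on the positive elections.

Let $\gl\in[0,1]^C$. On each ballot, keep each name $c$ with probability $\gl_c$
and otherwise omit it, independently for different names. The expected numbers of
the resulting ballots form the \emph{thinned} election $v^\gl$ on $C$. We say
that $c$ is \emph{thinned} if $\gl_c<1$. Thinning commutes with deletion, and
$(v^\gl)^\gk=v^{\gl\gk}$, with the product taken coordinatewise.

If all $\gl_c>0$, the linear map $v\mapsto v^\gl$ is triangular with positive
diagonal when ballots are ordered by length. It is then invertible, and it takes
positive elections to positive elections. It tends to the identity as
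$\gl\to(1,\dots,1)$. Finally,
\begin{align}
f_c(v^\gl)&=\gl_c\sum_{\ga\ni c}v_\ga
 \prod_{b\text{ before }c\text{ in }\ga}(1-\gl_b),\label{fc}\\
V(v^\gl)&=\sum_\ga v_\ga\Bigl(1-\prod_{b\in\ga}(1-\gl_b)\Bigr).\label{Vl}
\end{align}
Thus $f_c(v^\gl)$ is non-increasing in $\gl_b$ for $b\ne c$. If $v$ is positive,
then $V(v^\gl)$ is strictly increasing in every $\gl_b$.

\section{Principles and the main theorem}\label{Sprinc}

\begin{metod}{Principles}
\begin{enumerate}
\item[\textup{(P1)}] \textup{(Ties.)} For each $C$ and $E$, the set
$\{v:E\in F(v)\}$ is closed. If $E\in F(v)$, then there are elections $u$
arbitrarily close to $v$ with $F(u)=\{E\}$.
\item[\textup{(P2)}] \textup{(First preferences.)} If there is a trailer, then
the trailer is hopeless or all leaders are safe.
\item[\textup{(P3)}] \textup{(Hopeless candidates.)} If $c$ is hopeless in $v$,
then $F(v)\subseteq F(v-c)$.
\item[\textup{(P4)}] \textup{(Safe candidates.)} If $\gl\in(0,1]^C$ and every
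thinned candidate is safe in both $v$ and $v^\gl$, then $F(v)\subseteq F(v^\gl)$.
\end{enumerate}
\end{metod}

In the absence of ties, the inclusions say that the outcome is unchanged. Meek's
method, including its ties, is defined in Section~\ref{Smeek}.

\begin{theorem}\label{Tmain}
For every $s\ge1$, an election method satisfies \textup{(P1)--(P4)} if and only
if it is Meek's method.
\end{theorem}

By Lemma~\ref{Ldroop} below, the principles therefore imply the Droop
Proportionality Criterion of \cite{WoodallP}.

\begin{corollary}
Suppose that a method satisfies \textup{(P1)--(P4)}. If $|S|\ge\ell$ and more
than $\ell V/(s+1)$ ballots begin with the names in $S$, in any order, then every
outcome contains at least $\ell$ members of $S$.
\end{corollary}

\begin{remark}
Principle (P2) is a real restriction. Its motivation is that a count which never
looks past a candidate whose fate is open has to settle somebody's fate from the
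first preferences. It holds for the single non-transferable vote, for Bottoms-up
(Example~\ref{Eindep}) and for Phragm\'en's ordered method. It also holds for the
usual versions of STV with the unrounded Droop quota, whatever their transfer
rule, since either the leaders exceed the quota or there is no surplus to
transfer. Note that (P2) does not say when each of its alternatives applies.
\end{remark}

\begin{remark}
In (P4), a name is omitted at the same rate from all types of ballots. A faction
that omits a safe candidate more often than others do can profit, also under
Meek's method; see \cite{Schulze}.
\end{remark}

\begin{lemma}\label{Lopen}
Assume \textup{(P1)}. The set of vectors $f\in[0,\infty)^C$ for which a given
candidate is safe is relatively open. The same holds for hopeless.
\end{lemma}

\begin{proof}
Suppose that $f(v_n)\to f$ and that each $v_n$ has an outcome without $c$. The
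$v_n$ are bounded. Along a subsequence they converge to some $v$ and the outcome
is a fixed set $E$. Then $f(v)=f$ and $E\in F(v)$, so $c$ is not safe. The other
statement is proved in the same way.
\end{proof}

\section{Meek's method}\label{Smeek}

In Meek's method, each candidate $c$ has a \emph{keep factor} $\gk_c\in[0,1]$.
The candidate keeps this fraction of every vote received, and the rest goes on to
the next name. By \eqref{fc}, the total kept by $c$ is
\[
p_c:=f_c(v^\gk).
\]
Given a quota $Q$, the keep factors are required to satisfy
\begin{equation}\label{keep}
p_c\le Q,\quad\text{with equality if }\gk_c<1,\qquad c\in C.
\end{equation}
The quota is in turn fixed by
\begin{equation}\label{quota}
\sum_c p_c=(s+1)Q,\qquad \max_c\gk_c=1.
\end{equation}
Note that \eqref{keep} and \eqref{quota} imply, respectively,
\begin{equation}\label{bounds}
p_c\ge\min(f_c(v),Q)\qquad\text{and}\qquad Q\le q(v).
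\end{equation}

\subsection{The equations}

The next two lemmas are essentially known \cite{HWW}. We prove the versions that
we need.

\begin{lemma}\label{Lkeep}
Let $v$ be a positive election on any non-empty set $C$, and let $Q>0$. Then
\eqref{keep} has a unique solution $\gk$. It is positive, continuous in $(v,Q)$
and non-decreasing in $Q$. Each ratio $p_c/Q$ is non-increasing in $Q$, and
strictly decreasing where it is less than $1$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the set of $\gk\in[0,1]^C$ such that $f_c(v^\gk)\le Q$ for all
$c$. It is compact and contains $0$. By \eqref{fc}, it is closed under
coordinatewise maxima. Hence it has a largest element $\gk$. This satisfies
\eqref{keep}, since otherwise some $\gk_c$ could be increased. In particular, all
$\gk_c>0$.

Any other solution $\gk'$ has $\gk'\le\gk$. If $\gk'_c<1$, then $p'_c=Q\ge p_c$.
If $\gk'_c=1$, then $\gk_c=1$, and $p'_c\ge p_c$ by \eqref{fc}. Thus
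$V(v^{\gk'})\ge V(v^\gk)$, and \eqref{Vl} gives $\gk'=\gk$. Continuity follows
from uniqueness and compactness, because \eqref{keep} is a closed condition.

The set $\Lambda$ grows with $Q$, and hence so does $\gk$. If $p_c<Q$, then
$\gk_c=1$. When $Q$ increases further, $\gk_c$ remains $1$, and the positive
number $p_c$ does not increase, by \eqref{fc}. This gives the last assertion.
\end{proof}

\begin{lemma}\label{Lquota}
If $v$ is positive and $|C|>s$, then \eqref{keep}--\eqref{quota} have a unique
solution $(Q,\gk)$. It is continuous in $v$.
\end{lemma}

\begin{proof}
Any solution has $Q\ge\min_cf_c>0$, since some $\gk_c=1$. With $\gk$ given by
Lemma~\ref{Lkeep}, the function $N(Q):=\sum_cp_c/Q$ is continuous and
non-increasing. It equals $|C|$ for small $Q$, and it is at most $V/Q$. Let $Q$
be the largest number with $N(Q)=s+1$. If all $\gk_c<1$, then $N$ is constant
near $Q$, which is impossible. Thus we have a solution.

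Suppose that $Q'<Q$ gives another solution. Each ratio $p_c/Q$ must then be the
same at $Q'$ and at $Q$, so all these ratios equal $1$. For $c$ with $\gk'_c=1$
we obtain $Q'=p'_c\ge p_c=Q$, a contradiction. Continuity follows as before,
using $Q\le q(v)$.
\end{proof}

\subsection{The count}

\begin{metod}{Meek's method for a positive election}
As long as more than $s$ candidates remain, solve \eqref{keep}--\eqref{quota}.
Among the candidates with $\gk_c=1$, eliminate one with the smallest $p_c$, and
delete this name from all ballots. The last $s$ candidates are elected.
\end{metod}

The eliminated candidate has the smallest $p_c$ of all remaining candidates, by
\eqref{keep}. A positive election is \emph{tie-free} if in each round only one
candidate can be eliminated.

\begin{lemma}\label{Ldense}
The tie-free elections form an open dense set, on which the result of the count
is locally constant.
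\end{lemma}

\begin{proof}
Since deletion is continuous and open, it suffices by induction to consider the
first round. If $|C|\ge s+2$, then $\min_cp_c<Q$, so the candidates that can be
eliminated are those with the smallest $p_c$. If $|C|=s+1$, then all $p_c=Q$, and
they are those with $\gk_c=1$. In both cases, Lemma~\ref{Lquota} shows that it is
an open condition that a given $d$ is the only one.

For density, suppose that $d$ and $e\neq d$ can both be eliminated. If
$|C|\ge s+2$, change a small number of ballots $[d]$ into $[e]$. This does not
change $(Q,\gk)$, and it leaves only $d$. If $|C|=s+1$, let $\gl_d=1$ and
$\gl_c=1-\eps$ for $c\ne d$. For small $\eps$ there is a positive $u$ close to
$v$ with $u^\gl=v$. Its solution is $(Q,\gl\gk)$, so only $d$ can be eliminated.
\end{proof}

For an arbitrary election $v$, we define $M(v)$ to be the family of sets $E$ such
that $v$ is a limit of tie-free elections with result $E$. This is what we mean
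by \emph{Meek's method}. By Lemma~\ref{Ldense}, $M$ satisfies (P1).

\begin{remark}\label{Rlimit}
Let $E\in M(v)$. Take tie-free elections with result $E$ that tend to $v$, and
pass to a subsequence along which the order of elimination is fixed and the
solutions converge. This shows that $E$ is the result of a count of $v$ itself.
Each round uses some solution of \eqref{keep}--\eqref{quota}, and eliminates a
candidate with $\gk_c=1$ and the smallest $p_c$. Hence $M$ agrees with the count
whenever the count is unambiguous, also if $v$ is not positive.
\end{remark}

\begin{lemma}\label{Linv}\leavevmode
\begin{enumerate}
\item[\textup{(i)}] Let $\gl\in(0,1]^C$, and suppose that $f_c(v^\gl)>q(v^\gl)$
for every thinned $c$. Then $M(v)\subseteq M(v^\gl)$, with equality if $v$ is
positive.
\item[\textup{(ii)}] If $v$ is positive and only $d$ can be eliminated in the
first round, then $M(v)=M(v-d)$.
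\end{enumerate}
\end{lemma}

\begin{proof}
(i) The hypothesis holds for every positive $u$ near $v$. Let $(Q,\gk)$ be the
solution for $u^\gl$. If a thinned $c$ had $\gk_c=1$, then
$p_c\ge f_c(u^\gl)>q(u^\gl)\ge Q$, which is impossible. Since
$(u^\gl)^\gk=u^{\gl\gk}$, it follows that $(Q,\gl\gk)$ is the solution for $u$.
The two solutions have the same totals $p_c$ and the same candidates with keep
factor $1$. Hence the same candidates can be eliminated, and none of them is
thinned.

Deleting one of these candidates preserves the hypothesis, so the argument
applies in every round. Thus $u$ is tie-free with result $E$ if and only if
$u^\gl$ is. This gives the inclusion. If $v$ is positive, then $u^\gl$ ranges
over a neighbourhood of $v^\gl$, which gives equality.

(ii) An election $u$ near $v$ is tie-free with result $E$ if and only if $u-d$
is, and $u-d$ ranges over a neighbourhood of $v-d$.
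\end{proof}

\begin{remark}
In the usual presentation, the candidates with $\gk_c<1$ are declared elected at
once. This makes no difference. They have exactly a Droop quota of first
preferences in $v^\gk$. If $v$ is positive, they have more than a Droop quota in
$(v-d)^\gk$, where $d$ is the eliminated candidate. By the proof of (i), they are
never eliminated.
\end{remark}

\section{Meek's method satisfies the principles}\label{Sif}

In this section, safe and hopeless refer to $M$. We begin with the well-known
proportionality of STV.

\begin{lemma}\label{Ldroop}
If $|S|\ge\ell$ and more than $\ell q(v)$ ballots begin with the names in $S$, in
any order, then $|E\cap S|\ge\ell$ for every $E\in M(v)$.
\end{lemma}

\begin{proof}
Otherwise, the count in Remark~\ref{Rlimit} has a round where exactly $\ell$
members of $S$ remain and one of them, $d$, is eliminated. Since $\gk_d=1$, the
whole value of the given ballots is kept by these $\ell$ candidates. The number
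of the ballots is therefore at most $\ell Q\le\ell q(v)$, a contradiction.
\end{proof}

The principles are trivial if $|C|=s$, so let $|C|>s$. The following elections
will be used twice. Given $f$, $c$ and $\eps\ge0$, let $u(f,c,\eps)$ consist of
$f_c$ ballots $[c]$, of $f_e$ ballots beginning with $e$ for each $e\ne c$, and
of $\eps$ further ballots, where every ballot other than $[c]$ lists exactly the
names in $C\setminus\{c\}$. If $f_c\le q$ and $\eps>0$, then the number of these
other ballots is
\begin{equation}\label{against}
V-f_c+\eps>s\,\frac{V+\eps}{s+1}.
\end{equation}

\begin{lemma}\label{Lsafe}
A candidate $c$ is safe if and only if $f_c>q$.
\end{lemma}

\begin{proof}
Sufficiency is Lemma~\ref{Ldroop} with $\ell=1$. If $f_c\le q$ and $\eps>0$, then
$c$ is not elected in $u(f,c,\eps)$, by \eqref{against} and Lemma~\ref{Ldroop}
with $\ell=s$. Letting $\eps\to0$, we see from Lemma~\ref{Lopen} that $c$ is not
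safe.
\end{proof}

Lemmas \ref{Linv}(i) and \ref{Lsafe} give (P4).

To describe the hopeless candidates, define for $R\subseteq C$
\[
\mu_R:=\min_{e\in R}f_e,\qquad
\varphi_R(x):=(s+1)x-\sum_{e\in R}\min(f_e,x).
\]
The function $\varphi_R$ is convex and $\varphi_R(0)=0$. Hence $\varphi_R(x)/x$
is non-decreasing for $x>0$.

\begin{lemma}\label{Lhopeless}
A candidate $c$ is hopeless in $v$ if and only if one of the following holds.
\begin{enumerate}
\item[\textup{(a)}] There are $s$ candidates $e\neq c$ with $f_e>q$.
\item[\textup{(b)}] There is a set $R\subseteq C\setminus\{c\}$ with
$|R|\ge s+1$ and $\varphi_R(q)<\mu_R$.
\end{enumerate}
In both cases, $M(v)\subseteq M(v-c)$.
\end{lemma}

\begin{proof}
In case (a), the $s$ candidates form the only outcome of both $v$ and $v-c$, by
Lemma~\ref{Ldroop}.

Assume (b), and let $D:=C\setminus R$. Suppose first that $v$ is positive.
Consider an election obtained from $v$ by deleting a proper subset of $D$, and
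let $(Q,\gk)$ be its solution. Below, $f_e$, $q$, $\mu_R$ and $\varphi_R$ still
refer to $v$. By \eqref{bounds}, $0<Q\le q$ and $p_e\ge\min(f_e,Q)$ for $e\in R$.
Moreover, $\mu_R\le q$, because $|R|\ge s+1$. Hence the remaining members of $D$
together keep at most
\[
\varphi_R(Q)\le\frac Qq\,\varphi_R(q)<\frac Qq\,\mu_R
\le\min(\mu_R,Q)\le\min_{e\in R}p_e.
\]
Thus only a member of $D$ can be eliminated. It follows that the counts of $v$
and of $v-c$ both pass through $v-D$.

Now let $v$ be arbitrary and let $E\in M(v)$. By Lemma~\ref{Ldense}, there are
elections $u\to v$ with result $E$ such that both $u$ and $u-c$ are tie-free.
They eventually satisfy (b), so $u-c$ has result $E$ too. Hence $E\in M(v-c)$.
Since (a) and (b) depend only on $f(v)$, each of them implies that $c$ is
hopeless.

Conversely, suppose that $c$ is hopeless. Consider the election with $f_c+\eps$
ballots $[c]$ and, for each $e\ne c$, $f_e$ ballots listing $e$ and then $c$. For
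small $\eps>0$, $c$ is hopeless in it by Lemma~\ref{Lopen}. Take a count as in
Remark~\ref{Rlimit}, and let $R$ be the set of other candidates remaining in the
round where $c$ is eliminated. Every ballot contains $c$, and $\gk_c=1$. Hence
\[
Q=q+\frac{\eps}{s+1},\qquad p_e=\min(f_e,Q)\quad(e\in R),\qquad
p_c=\varphi_R(Q)\ge\eps.
\]
If $|R|=s$, then all $p_e=Q>q$, and (a) holds. If $|R|\ge s+1$, then
$\varphi_R(q)\le(q/Q)p_c<p_c\le\mu_R$, and (b) holds.
\end{proof}

This gives (P3). To verify (P2), suppose that there is a trailer $d$. If the
leaders have more than $q$ first preferences, they are safe. Otherwise $f(v)$
belongs to
\begin{equation}\label{Omega}
\Omega_d:=\{f:\ 0\le f_d<f_c\le q\text{ for all }c\ne d\}.
\end{equation}
Then $(s+1)q=\sum_cf_c<|C|q$, so $|C|\ge s+2$. With $R=C\setminus\{d\}$ we have
$\varphi_R(q)=f_d<\mu_R$, and thus $d$ is hopeless. This proves the ``if'' part
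of Theorem~\ref{Tmain}.

\section{No other method satisfies them}\label{Sonly}

Let $F$ satisfy (P1)--(P4). In this section, safe and hopeless refer to $F$. We
use induction on $|C|$, the case $|C|=s$ being trivial. Thus we fix $C$ with
$|C|>s$, and assume that $F=M$ for all smaller sets of candidates. By (P3),
\begin{equation}\label{ind}
F(v)\subseteq M(v-d)\qquad\text{if $d$ is hopeless in $v$.}
\end{equation}

\subsection{The quota}

We first show that the boundary between the two alternatives in (P2) is the Droop
quota.

\begin{lemma}\label{Lswitch}
Suppose that $v$ has a trailer $d$.
\begin{enumerate}
\item[\textup{(i)}] If $\max_cf_c>q$, then all leaders are safe.
\item[\textup{(ii)}] If $\max_cf_c\le q$, then $d$ is hopeless.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By (P2), we may assume that $d$ is hopeless. If $f(u)=f(v)$, then each leader
has more than a Droop quota of first preferences also in $u-d$. By \eqref{ind}
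and Lemma~\ref{Ldroop}, the leaders belong to every outcome of $u$.

(ii) The set $\Omega_d$ in \eqref{Omega} is convex and contains $f(v)$, so
$|C|\ge s+2$. Let $A$ be the part of $\Omega_d$ where $d$ is hopeless, and $B$
the part where some candidate is safe. Both are relatively open by
Lemma~\ref{Lopen}, and they cover $\Omega_d$ by (P2).

They are also disjoint. Suppose that $d$ is hopeless and $c$ is safe at some
$f\in\Omega_d$. The same then holds in $u:=u(f,c,\eps)$ for small $\eps>0$. By
\eqref{against}, more than $s$ Droop quotas of the ballots in $u-d$ list exactly
the names in $C\setminus\{c,d\}$, and there are at least $s$ such names. Hence no
member of $M(u-d)$ contains $c$. This contradicts \eqref{ind}.

Finally, consider the point of $\Omega_d$ with $f_d=0$ and all other $f_c=1$. It
has more than $s$ leaders, and they cannot all be safe. By (P2), the point
belongs to $A$. Since $\Omega_d$ is connected, $A=\Omega_d$.
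\end{proof}

\subsection{The transfers}

It suffices to prove that $F(v)\subseteq M(v)$ for all $v$. Indeed, then $F=M$ on
the tie-free elections, and $M(v)\subseteq F(v)$ follows from the closedness in
(P1).

Suppose to the contrary that $E\in F(v_0)\setminus M(v_0)$ for some $v_0$ and
$E$. Call a positive election $v$ \emph{bad} if $E\in F(u)\setminus M(u)$ for all
$u$ in a neighbourhood of $v$. The bad elections form an open set.

This set is non-empty. We have $E\notin M(u)$ for all $u$ near $v_0$. By (P1),
some such $u$ has $F(u)=\{E\}$, and by closedness $F$ equals $\{E\}$ on a whole
neighbourhood of this $u$.

\begin{lemma}\label{Lbad}\leavevmode
\begin{enumerate}
\item[\textup{(i)}] Let $v$ be bad and let $\gl\in(0,1]^C$. Suppose that, in each
of $v$ and $v^\gl$, there is a trailer and every thinned candidate is a leader
with more than a Droop quota of first preferences. Then $v^\gl$ is bad.
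\item[\textup{(ii)}] If $f(w)\in\Omega_d$ for some $d$, then $w$ is not a limit
of bad elections.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $u$ be close to $v$. By Lemmas \ref{Lswitch}(i) and \ref{Lopen}, the
thinned candidates are safe in both $u$ and $u^\gl$. Thus $E\in F(u^\gl)$ by
(P4), while $E\notin M(u)=M(u^\gl)$ by Lemma~\ref{Linv}(i). The elections $u^\gl$
fill a neighbourhood of $v^\gl$.

(ii) Let $v$ be positive and close to $w$. By Lemmas \ref{Lswitch}(ii) and
\ref{Lopen}, $d$ is hopeless in $v$. Moreover, $v$ satisfies
Lemma~\ref{Lhopeless}(b) with $R=C\setminus\{d\}$, and the proof of that lemma
shows that only $d$ can be eliminated in the first round of Meek's count. Hence
$F(v)\subseteq M(v-d)=M(v)$ by \eqref{ind} and Lemma~\ref{Linv}(ii). Thus $v$ is
not bad.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tmain}, ``only if'']
The plan is to thin the leaders of a bad election until either another candidate
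catches up with them or they come down to the quota.

Since the bad elections form a non-empty open set, some of them have a trailer.
Among these, choose $v$ with as many leaders as possible. Let $K$ be the set of
leaders, let $k:=|K|$, and let $t_0$ be the number of first preferences of each.
By Lemma~\ref{Lbad}(ii), $t_0>q(v)$, and thus $k\le s$. If $k=s$, then
$F(v)=M(v)=\{K\}$ by Lemmas \ref{Lswitch}(i) and \ref{Ldroop}, which is
impossible. Hence $k<s$, and there are at least two candidates outside $K$.

Cut each ballot in $v$ before its first name outside $K$. This gives a positive
election on $K$. For $0<t\le t_0$, apply Lemma~\ref{Lkeep} to it with quota $t$.
Let $\gl(t)$ be the resulting keep factors, extended by $1$ outside $K$, and let
$v(t):=v^{\gl(t)}$. By \eqref{fc}, \eqref{keep} and \eqref{bounds},
\begin{equation}\label{level}
f_c(v(t))=t,\qquad c\in K.
\end{equation}
For $c\notin K$, the function $x_c(t):=f_c(v(t))$ is positive, continuous and
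non-increasing. Hence the same is true of
\[
\psi(t):=\max\Bigl(\max_{c\notin K}x_c(t),\
 \frac1{s+1-k}\sum_{c\notin K}x_c(t)\Bigr).
\]
The inequality $t>\psi(t)$ says exactly that $K$ is the set of leaders in $v(t)$
and that $t>q(v(t))$. It holds at $t_0$, because $v(t_0)=v$. Consequently, there
is a unique $t^*\in(0,t_0)$ with $t^*=\psi(t^*)$, and $t>\psi(t)$ for $t>t^*$.
Write $x_c:=x_c(t^*)$ and $X:=\sum_{c\notin K}x_c$. Let $d\notin K$ minimize
$x_d$.

We may change slightly the numbers of ballots $[c]$ in $v$, for $c\notin K$. The
election then remains bad, with the same trailer and the same leaders. The
factors $\gl(t)$ are unaffected, and each function $x_c(t)$ changes by a
constant. The changes made below preserve the equation $\psi(t^*)=t^*$.

\emph{Case 1: $X=(s+1-k)t^*$ and $x_d<t^*$.}
If $x_e=x_d$ for another $e\notin K$, change a small number of ballots $[d]$ into
$[e]$. Now $d$ is the trailer in $v(t^*)$, and $q(v(t^*))=t^*$. Thus
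$f(v(t^*))\in\Omega_d$. For $t$ slightly larger than $t^*$, $d$ is still the
trailer in $v(t)$, so $v(t)$ is bad by Lemma~\ref{Lbad}(i). Letting $t$ decrease
to $t^*$, we contradict Lemma~\ref{Lbad}(ii).

\emph{Case 2: $X<(s+1-k)t^*$ or $x_d=t^*$.}
Then $x_e=t^*$ for some $e\notin K$, and we can take $e\ne d$. Remove a small
number of ballots $[d]$. Now $d$ is the trailer in $v(t^*)$. Moreover,
$X<(s+1-k)t^*$, which means that $t^*>q(v(t^*))$. By Lemma~\ref{Lbad}(i),
$v(t^*)$ is bad. Its leaders include $K\cup\{e\}$, which contradicts the choice
of $v$.
\end{proof}

\begin{remark}
If $s=1$, the proof ends before any thinning is done, since $k<s$ is impossible.
Thus (P1)--(P3) alone characterize the Alternative Vote.
\end{remark}

\section{Methods without eliminations}\label{Snoelim}

\subsection{An analogue of Phragm\'en's method}

Phragm\'en's ordered method lowers the quota until $s$ candidates reach it
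\cite[Section 17]{Janson}. We can do the same with Meek's transfers.

\begin{metod}{Meek's transfers with a decreasing quota}
A positive election is \emph{clear}, with result $E$, if $|E|=s$ and, for some
$Q>0$, the solution of \eqref{keep} has $\gk_c<1$ for $c\in E$ and $p_c<Q$ for
$c\notin E$. For any $v$, $M^*(v)$ is the family of sets $E$ such that $v$ is a
limit of clear elections with result $E$.
\end{metod}

The following stronger form of (P2) holds for Phragm\'en's ordered method.
\begin{enumerate}
\item[(P2$^*$)] \emph{Every outcome either contains all leaders or consists of
leaders only.}
\end{enumerate}

\begin{theorem}\label{Tstar}
The method $M^*$ is house monotone, and it is the only method that satisfies
\textup{(P1)}, \textup{(P2$^*$)} and \textup{(P4)}.
\end{theorem}

\begin{proof}
By Lemma~\ref{Lkeep}, the set $\{c:p_c=Q\}$ decreases as $Q$ increases. Hence the
result of a clear election is unique, and the results for different $s$ are
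nested. Being clear with result $E$ is an open condition.

The clear elections are dense. Given a positive $v$, take the largest $Q$ for
which at least $s$ candidates have $p_c=Q$. By continuity, fewer than $s$ have
$\gk_c<1$. Choose $E$ of size $s$ between these two sets. Remove a small number
of ballots $[c]$ for each $c\notin E$, and write the resulting election as
$u^\gl$, where $\gl=1-\eps$ on $E$ and $\gl=1$ elsewhere. Then $u$ is close to
$v$, and $(Q,\gl\gk)$ shows that it is clear. This gives (P1). House monotonicity
follows by taking limits of elections that are clear for both $s$ and $s+1$
seats.

If $E\in M^*(v)$, then a limit gives a solution of \eqref{keep} with $p_c=Q$ on
$E$ and $\gk_c=1$ outside $E$. Hence $sQ\le\sum_{e\in E}f_e$, and $f_c\le Q$ for
$c\notin E$. So if a leader is outside $E$, then all members of $E$ are leaders.
This is (P2$^*$).

Suppose that the thinned candidates are safe for $M^*$ in $v^\gl$. If $u$ is near
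$v$ and $u^\gl$ is clear, as shown by $(Q,\gk)$, then they belong to its result.
Thus $(Q,\gl\gk)$ shows that $u$ is clear with the same result. Such $u$ are
dense near $v$. Hence $M^*(v)\subseteq M^*(v^\gl)$, with equality for positive
$v$. In particular, (P4) holds.

Now let $F\ne M^*$ satisfy the three principles. Define bad elections as in
Section~\ref{Sonly}, with $M^*$ instead of $M$. As there, they form a non-empty
open set. Choose a bad $v$ whose number $k$ of leaders is maximal subject to
$k\le s$, and let $K$ be the set of leaders. By (P2$^*$), $k<s$.

Define $v(t)$ as in \eqref{level}, and let $t^*$ solve
$t^*=\max_{c\notin K}x_c(t^*)$. By removing a few one-name ballots, we may assume
that the maximum is attained only once. Then $v(t^*)$ has $k+1\le s$ leaders. By
(P2$^*$), the members of $K$ are safe for both methods in both $v$ and $v(t^*)$.
Hence $v(t^*)$ is bad, as in the proof of Lemma~\ref{Lbad}(i). This contradicts
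the choice of $v$.
\end{proof}

\subsection{Transfer values}

Both $M^*$ and Phragm\'en's method give each ballot a remaining value, and add
these values. The next result shows that this feature does not depend on (P4). It
may be seen as a converse of \cite[Theorem 17.1]{Janson}.

Here we fix the quota instead of the number of seats, and take it as the unit. A
\emph{quota rule} assigns to each election $v$, on any finite $C$, a set
$G(v)\subseteq C$ of elected candidates, in a way that is invariant under
renaming. Consider the following conditions.
\begin{enumerate}
\item[(Q1)] An elected candidate $c$ remains elected if ballots $[c]$ are added,
or if $c$ is moved up on some ballots.
\item[(Q2)] Changing the names that follow an unelected candidate does not change
$G(v)$.
\item[(Q3)] If no ballot cast has a name in $D$ before a name outside $D$, then
$G(v-D)=G(v)\setminus D$.
\item[(Q4)] $|G(v)|\le V(v)$. If more than $\ell$ ballots begin with the same
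$\ell$ names, in any order, then these are elected.
\end{enumerate}
They hold for Phragm\'en's ordered method, stopped when each ballot has voting
power $1$. For (Q1), see the proof of \cite[Theorem 14.3]{Janson}; the others
follow directly from the definition.

Let $v$ be an election, let $0\le x\le v$ and let $y\ge0$. Append a new name $z$
to the ballots in $x$, and add $y$ ballots $[z]$. Call the result $v(x,y)$.

\begin{theorem}\label{Tvalues}
Let $G$ satisfy \textup{(Q1)--(Q4)}, and suppose that $G(v)=C$. Then there are
values $g_\ga\in[0,1]$, depending on $v$, such that for all $x$ and $y$, $z$ is
elected in $v(x,y)$ if $y+\sum_\ga g_\ga x_\ga>1$, and is not elected if this sum
is less than $1$. Moreover, the used part $1-g_\ga$ of each ballot can be divided
among its names so that every candidate in $C$ receives exactly $1$.
\end{theorem}

\begin{proof}
Write $|x|:=\sum_\ga x_\ga$, and let
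\[
h(x):=1-\inf\{y\ge0:z\in G(v(x,y))\}.
\]
By (Q1), $z$ is elected for all $y>1-h(x)$. By (Q4), $h(x)\ge0$. If $z$ is
elected, then $z$ remains elected when moved to the top of the ballots in $x$.
Then (Q3) with $D=C$, together with (Q4), gives $|x|+y\ge1$. Thus
$0\le h(x)\le|x|$.

Now let $x^1+\dots+x^m\le v$, and let $S\subseteq C$ contain all names on these
ballots. For each $j$, append a separate new name $z_j$ to $x^j$, and add $y_j$
ballots $[z_j]$. By (Q3), all of $C$ is elected, and $z_j$ is elected exactly
when $z$ is elected in $v(x^j,y_j)$. If every $z_j$ is elected, (Q4) gives
\begin{equation}\label{upper}
\sum_j(1-y_j)\le V(v)-|C|.
\end{equation}
If no $z_j$ is elected, then by (Q2) we may extend each ballot that names some
$z_j$ to a list of all of $S\cup\{z_1,\dots,z_m\}$, without changing the result.
By (Q4), there are at most $|S|+m$ such ballots. Hence
\begin{equation}\label{lower}
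\sum_j(1-y_j)\ge\sum_j|x^j|-|S|.
\end{equation}

Call $x$ \emph{small} if $|x|<1$. For small $x^j$, we can let $y_j$ tend to
$1-h(x^j)>0$ from either side. Taking $S=C$, we find that
\[
\sum_jh(x^j)=V(v)-|C|
\]
for every partition of $v$ into small parts. It follows that
$h(x+x')=h(x)+h(x')$ whenever $x+x'\le v$ is small. Since $0\le h(x)\le|x|$,
Cauchy's functional equation gives $h(x)=\sum_\ga g_\ga x_\ga$ for small $x$,
with $g_\ga\in[0,1]$. In particular, $\sum_\ga g_\ga v_\ga=V(v)-|C|$.

For arbitrary $x$ and $y$, take $(x^1,y_1)=(x,y)$ and partition $v-x$ into small
parts. If $z$ is elected in $v(x,y)$, then \eqref{upper} gives
$y+\sum_\ga g_\ga x_\ga\ge1$. Otherwise \eqref{lower} gives
$y+\sum_\ga g_\ga x_\ga\le1$.

Finally, apply \eqref{lower} to a partition into small parts of the ballots whose
names all lie in $S$. This gives $\sum_{\ga\subseteq S}v_\ga(1-g_\ga)\le|S|$ for
every $S$, and equality holds for $S=C$. The required division now exists by the
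max-flow min-cut theorem.
\end{proof}

\section{Examples}\label{Sex}

\begin{example}[Three ways to transfer a surplus]\label{Ethin}
Ordered ballots. 3 seats.
\[
\begin{array}{rl@{\qquad\qquad}rl}
\multicolumn{2}{l}{\text{First election}}&
\multicolumn{2}{l}{\text{Second election}}\\
200&\mathrm{ABC}&110&\mathrm{ABC}\\
&&90&\mathrm{BC}\\
100&\mathrm{BD}&100&\mathrm{BD}\\
y&\mathrm{C}&y&\mathrm{C}\\
100-y&\mathrm{D}&100-y&\mathrm{D}
\end{array}
\]
The second election is obtained from the first by thinning A. The Droop quota is
100, so A is safe in both for the methods below. They all elect A and B, and the
third seat is between C and D.

With Phragm\'en's ordered method and $y=45$, the reduced votes of C and D are 105
and 93 in the first election. In the second they are approximately 99.0 and
101.6. The seat moves from C to D.

With Warren's method \cite{Warren}, each ballot that reaches an elected candidate
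gives the same amount, or all it has left if that is less. For $y=55$, C and D
have approximately 88.3 and 111.7 votes in the first election, and 102.4 and 97.6
in the second. The seat moves from D to C, so the ABC voters gain by the tactic.

With Meek's transfers and quota 100, C and D have $50+y$ and $150-y$ votes in
both elections.
\end{example}

\begin{example}[Each of (P2)--(P4) is needed]\label{Eindep}
Let ties be defined by continuity throughout, so that (P1) holds.

Elect the $s$ candidates with the most second preferences. If $|C|>s$, nobody is
safe or hopeless, since one-name ballots give a complete tie. Thus (P3) and (P4)
hold trivially, but (P2) fails.

The method $M^*$ satisfies (P2) and (P4). It differs from $M$ in the election
with 2 ballots AB, 2 ballots BA, and $s$ further candidates with 3 one-name
ballots each. There, $M^*$ elects the leaders, while $M$ elects A or B by
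Lemma~\ref{Ldroop}. Hence $M^*$ fails (P3).

Bottoms-up \cite[Appendix E]{Janson} repeatedly eliminates the candidate with the
fewest first preferences. It satisfies (P2). The election at the end of the proof
of Lemma~\ref{Lhopeless} shows that if $c$ is hopeless, then
$\sum_{e\notin R}f_e<\mu_R$ for some $R\not\ni c$ with $|R|\ge s$. All candidates
outside $R$ are then eliminated first, so (P3) holds. For $s\ge2$, a party whose
voters cast the same list gets only one seat against $s$ independent candidates
with positive support, however large the party is. Hence the method is not $M$,
and it fails (P4).
\end{example}

\section{Some conclusions}\label{Sconc}

The quota and the rule for transferring surpluses are usually treated as separate
choices in the design of STV. Theorem~\ref{Tmain} shows that, given (P1) and
(P2), both are fixed by the requirement that the two kinds of free riding have no
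effect in the sense of (P3) and (P4). If the leaders are instead always given
priority, as in Phragm\'en's method, then (P1) and (P4) lead to the same
transfers (Theorem~\ref{Tstar}).

The result has a price. Meek's method is not monotone, already for one seat
\cite[Section 14]{Janson}, so no monotone method satisfies all four principles
for every number of seats. The theorem also says nothing about methods that
violate (P2), such as those based on pairwise comparisons or on scores.

\end{document}
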